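# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE $F^+$ STATISTIC WHEN $n^3/p^2\to0$

Claude

*Autonomous unpublished manuscript*

In this article, we give an elementary derivation of the null distribution of Srivastava's $F^+$ statistic, the Moore-Penrose version of Hotelling's $T^2$ for $n+1$ normal observations of dimension $p>n$. Apart from a constant, the statistic is exactly a $\chi^2_n$ variable times an independent factor determined by one least squares residual. Chebyshev's inequality then gives the normal limit of Srivastava (2007, Theorem 2.3), under his conditions on the traces of the covariance matrix $\Sigma$, whenever $n\to\infty$ and $n^3/p^2\to0$. The iterated limit, first in $p$ and then in $n$, is a consequence. The original statement mentions no growth condition, but this one cannot be weakened: on every other sequence with $n\to\infty$ the conclusion is false for $\Sigma=I$.

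*Key words and phrases:* High-dimensional mean test, Hotelling's $T^2$, least squares residual, Moore-Penrose inverse, null distribution.

## 1. Introduction

In gene expression studies, the number $p$ of variables often exceeds the number $n$ of degrees of freedom available for estimating their covariance matrix. Hotelling's $T^2$ is then undefined. Dempster (1958) and Bai and Saranadasa (1996) proposed tests which avoid inverting the sample covariance matrix. Srivastava (2007) used its Moore-Penrose inverse instead, and called the resulting statistic $F^+$. His main result, Theorem 2.3 of that paper, asserts that a standardized $F^+$ is asymptotically $N(0,1)$ under the hypothesis as $n,p\to\infty$.

The proof given there starts from the spectral decomposition of a singular Wishart matrix. It finds limits for the eigenvalues and for a matrix formed from the eigenvectors, examines the eigenvalues of a second random matrix, and applies a central limit theorem for weighted sums. The matrix limits are established for fixed $n$, and the effect of substituting them when $n$ grows is not estimated. The closest later work known to us is Secchi *et al.* (2013), where the limiting distribution is obtained for fixed sample size as $p\to\infty$. When $p$ and $n$ are proportional, the Moore-Penrose inverse has been studied by random matrix methods in Bodnar *et al.* (2016) and Bodnar and Parolya (2024).

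Our purpose is to give a proof that needs no limit theory for matrices. An exact representation reduces the problem to two scalar quadratic forms, whose conditional means and variances can be written down at once. The only limit law used is the central limit theorem for $\chi^2_n$.

The proof also settles the range of the theorem. If $n,p\to\infty$ is read as an unrestricted joint limit, the theorem is false. We prove it, under the original moment conditions, on all sequences with $n^3/p^2\to0$, and show that $\Sigma=I$ is a counterexample on all the others.

The devices we use are classical. Rotating an independent random direction onto a coordinate axis is the standard way to derive the distribution of $T^2$ for $n\ge p$; see Wijsman (1957) and Bowker (1960). The relation between an inverse Gram matrix and least squares residuals is familiar in regression, and underlies the negative second moment identity of Tao and Vu (2010). The estimator of $\operatorname{tr}\Sigma^2$ and its consistency are due to Bai and Saranadasa (1996) and Srivastava (2005); we derive the rate that we need. We have not seen the representation in Lemma 2.1 stated for $n<p$ and general $\Sigma$.

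The results are stated in Section 2 and carried over to two samples in Section 3. Section 4 contains some remarks, and all proofs are in the Appendix.

## 2. One-sample problem

Suppose that $\boldsymbol x_1,\dots,\boldsymbol x_N$ is a random sample from $N_p(\boldsymbol\mu,\Sigma)$, where $\Sigma$ is positive definite and $2\le n=N-1<p$. Write $\bar{\boldsymbol x}$ for the sample mean, $S$ for the sample covariance matrix with divisor $n$, and $S^+$ for its Moore-Penrose inverse. Put
$$a_i=\operatorname{tr}\Sigma^i/p,\qquad b=a_1^2/a_2,$$
and estimate $b$ by $\hat b=\hat a_1^2/\hat a_2$, where
$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{(n-1)(n+2)p}\Big[\operatorname{tr}S^2-\frac1n(\operatorname{tr}S)^2\Big].$$
The statistic for testing $\boldsymbol\mu=\mathbf 0$ and its standardized form are
$$F^+=\frac{p-n+1}{n^2}N\bar{\boldsymbol x}'S^+\bar{\boldsymbol x},\qquad Z=\Big(\frac n2\Big)^{1/2}\Big(\frac{p\,\hat bF^+}{p-n+1}-1\Big).$$

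Under the hypothesis, Helmert's transformation gives
$$\boldsymbol x=N^{1/2}\bar{\boldsymbol x},\qquad nS=YY',\qquad Y=(\boldsymbol y_1,\dots,\boldsymbol y_n),\tag{2.1}$$
where $\boldsymbol x,\boldsymbol y_1,\dots,\boldsymbol y_n$ are iid $N_p(\mathbf 0,\Sigma)$. With $Q=\boldsymbol x'(YY')^+\boldsymbol x$, we have
$$F^+=\frac{p-n+1}{n}\,Q,\qquad Z=\frac{p\hat bQ-n}{(2n)^{1/2}}.\tag{2.2}$$

### 2.1. An exact representation

Let $P_k$ be the orthogonal projector onto the span of $\boldsymbol y_1,\dots,\boldsymbol y_{k-1}$, with $P_1=0$. The residual of $\boldsymbol y_k$ on its predecessors is
$$\boldsymbol r_k=(I-P_k)\boldsymbol y_k,\qquad k=1,\dots,n.$$

**Lemma 2.1.** *If $\boldsymbol\mu=\mathbf 0$, then $Q=XR$, where $X$ and $R$ are independent, $X\sim\chi^2_n$, and*
$$R\overset{d}{=}\frac{\boldsymbol r_n'\Sigma\boldsymbol r_n}{(\boldsymbol r_n'\boldsymbol r_n)^2}.\tag{2.3}$$

When $\Sigma=\gamma^2I$, the lemma gives $1/R\sim\chi^2_{p-n+1}$, so that $F^+\sim F_{n,p-n+1}$. This recovers Theorem 2.2 of Srivastava (2007).

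### 2.2. Asymptotic distribution of $F^+$ when $\boldsymbol\mu=\mathbf 0$

Limits are taken along sequences of $(n,p,\Sigma)$. Srivastava (2007) assumes that $a_1,\dots,a_4$ have finite positive limits. We need only that, for some constants $c$ and $C$,
$$a_1\ge c>0,\qquad a_4\le C<\infty.\tag{2.4}$$
Since $a_1\le a_2^{1/2}\le a_4^{1/4}$, this keeps $a_1,a_2,a_4$ and $b$ away from zero and infinity. The largest eigenvalue of $\Sigma$ may be unbounded. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.1.** *Let $\boldsymbol\mu=\mathbf 0$, let (2.4) hold, and let $n\to\infty$ with $n/p\to0$. Then, with $X\sim\chi_n^2$ as in Lemma 2.1,*
$$Z=\frac{X-n}{(2n)^{1/2}}+O_p\Big(\frac1{n^{1/2}}+\frac{n^{3/2}}{p}\Big).\tag{2.5}$$
*In particular, if $n^3/p^2\to0$, then*
$$\sup_t|P(Z\le t)-\Phi(t)|\to0.\tag{2.6}$$

The iterated form of the theorem follows.

**Corollary 2.1.** *Let $\boldsymbol\mu=\mathbf 0$ and let $\Sigma=\Sigma_p$ satisfy (2.4). Then*
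$$\lim_{n\to\infty}\ \limsup_{p\to\infty}\ \sup_t|P(Z\le t)-\Phi(t)|=0.$$

The next theorem shows that the growth condition for (2.6) cannot be relaxed, even for a single value of $t$.

**Theorem 2.2.** *Let $\boldsymbol\mu=\mathbf 0$, $\Sigma=I$, $n<p$ and $n\to\infty$. If $n^3/p^2$ does not tend to zero, then $\liminf P(Z\le t)<\Phi(t)$ for every $t$. If $n^3/p^2\to\infty$, then $P(Z\le t)\to0$ for every $t$.*

Thus, on a given sequence with $n<p$ and $n\to\infty$, the normal limit holds for all covariance matrices satisfying the moment conditions if and only if $n^3/p^2\to0$.

## 3. Two-sample $F^+$ test

Consider independent samples of sizes $N_1$ and $N_2$ from $N_p(\boldsymbol\mu_1,\Sigma)$ and $N_p(\boldsymbol\mu_2,\Sigma)$. Let $S$ be the pooled covariance matrix, on $n=N_1+N_2-2$ degrees of freedom, and put
$$\boldsymbol x=\Big(\frac{N_1N_2}{N_1+N_2}\Big)^{1/2}(\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2).$$
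When $\boldsymbol\mu_1=\boldsymbol\mu_2$, the pair $(\boldsymbol x,nS)$ has the same distribution as in (2.1). Hence, with $F^+$ and $Z$ defined by (2.2), every result of Section 2 holds under the same conditions on $n$, $p$ and $\Sigma$.

## 4. Concluding remarks

The exponent in the growth condition has a simple source. Projecting out $n-1$ vectors changes the two quadratic forms in (2.3) by a relative amount $O_p(n/p)$. The relative fluctuation of $\chi^2_n$ is of order $n^{-1/2}$. The first is negligible against the second when $n^{3/2}/p\to0$. When $n^{3/2}/p\to\infty$ and $\Sigma=I$, the test based on $Z$ rejects a true hypothesis with probability tending to one.

## Appendix A: Proofs

We write $W=Y'Y=(w_{ij})$, which is invertible with probability one. We shall use the fact that, for $\boldsymbol\xi\sim N(\mathbf 0,D)$ and symmetric $A$,
$$E(\boldsymbol\xi'A\boldsymbol\xi)=\operatorname{tr}AD,\qquad \operatorname{var}(\boldsymbol\xi'A\boldsymbol\xi)=2\operatorname{tr}(ADAD).\tag{A.1}$$

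**Proof of Lemma 2.1.** Since $(YY')^+=YW^{-2}Y'$, we have $Q=\|W^{-1}Y'\boldsymbol x\|^2$. Given $Y$, the vector $W^{-1}Y'\boldsymbol x$ is $N_n(\mathbf 0,M)$, where
$$M=W^{-1}Y'\Sigma YW^{-1}.$$
Hence $\boldsymbol z=M^{-1/2}W^{-1}Y'\boldsymbol x$ is $N_n(\mathbf 0,I)$ and independent of $Y$, and
$$Q=\boldsymbol z'M\boldsymbol z=XR,\qquad X=\boldsymbol z'\boldsymbol z,\qquad R=\frac{\boldsymbol z'M\boldsymbol z}{\boldsymbol z'\boldsymbol z}.$$

For a fixed $n\times n$ orthogonal matrix $\Gamma$, replacing $Y$ by $Y\Gamma$ preserves its distribution and changes $M$ into $\Gamma'M\Gamma$. Thus, whatever the value of $\boldsymbol z$, the conditional distribution of $R$ is that of $\boldsymbol e_n'M\boldsymbol e_n$, where $\boldsymbol e_n=(0,\dots,0,1)'$. In particular, $R$ is independent of $X$.

Finally, $\boldsymbol e_n'M\boldsymbol e_n=\boldsymbol v'\Sigma\boldsymbol v$ with $\boldsymbol v=YW^{-1}\boldsymbol e_n$. This is the only vector in the column space of $Y$ that satisfies $Y'\boldsymbol v=\boldsymbol e_n$. The vector $\boldsymbol r_n/(\boldsymbol r_n'\boldsymbol r_n)$ has both properties, and so it equals $\boldsymbol v$. ∎

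Theorem 2.1 rests on two estimates, one for $R$ and one for $\hat b$.

**Lemma A.1.** *Under (2.4), if $n/p\to0$, then $pbR=1+O_p(n/p+p^{-1/2})$.*

**Proof of Lemma A.1.** Given $\boldsymbol y_1,\dots,\boldsymbol y_{k-1}$, the residual $\boldsymbol r_k$ is $N_p(\mathbf 0,D_k)$, where $D_k=(I-P_k)\Sigma(I-P_k)$. By the Poincaré separation theorem (Rao (1973, p. 64)), the ordered eigenvalues of $D_k$ do not exceed those of $\Sigma$, so $\operatorname{tr}D_k^i\le pa_i$. Denote conditional moments by $E_k$ and $\operatorname{var}_k$. From (A.1) and $\boldsymbol r_k'\Sigma\boldsymbol r_k=\boldsymbol r_k'D_k\boldsymbol r_k$, we get
$$E_k(\boldsymbol r_k'\boldsymbol r_k)=pa_1-\operatorname{tr}P_k\Sigma,\qquad \operatorname{var}_k(\boldsymbol r_k'\boldsymbol r_k)\le2pa_2,\tag{A.2}$$
$$E_k(\boldsymbol r_k'\Sigma\boldsymbol r_k)=pa_2-2\operatorname{tr}P_k\Sigma^2+\operatorname{tr}P_k\Sigma P_k\Sigma,\qquad \operatorname{var}_k(\boldsymbol r_k'\Sigma\boldsymbol r_k)\le2pa_4.\tag{A.3}$$
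Here $0\le\operatorname{tr}P_k\Sigma P_k\Sigma\le\operatorname{tr}P_k\Sigma^2$. Also, by the Cauchy-Schwarz inequality,
$$0\le\operatorname{tr}P_k\Sigma\le(n\operatorname{tr}P_k\Sigma^2)^{1/2}.\tag{A.4}$$

We claim that $\operatorname{tr}P_n\Sigma^2=O_p(n)$. The right side of (A.4) is at most $(npa_2)^{1/2}=o(p)$. So the means in (A.2) are eventually all at least $3pa_1/4$, and Chebyshev's inequality gives
$$P\Big(\min_{k\le n}\boldsymbol r_k'\boldsymbol r_k<\frac{pa_1}{2}\Big)\le n\,\frac{2pa_2}{(pa_1/4)^2}\to0.$$
Since $\boldsymbol r_1,\dots,\boldsymbol r_{n-1}$ form an orthogonal basis of the range of $P_n$, we have, outside this event,
$$\operatorname{tr}P_n\Sigma^2=\sum_{k<n}\frac{\boldsymbol r_k'\Sigma^2\boldsymbol r_k}{\boldsymbol r_k'\boldsymbol r_k}\le\frac2{pa_1}\sum_{k<n}\boldsymbol r_k'\Sigma^2\boldsymbol r_k.$$
The last expression has mean $O(n)$, because $E_k(\boldsymbol r_k'\Sigma^2\boldsymbol r_k)=\operatorname{tr}\Sigma^2D_k\le p(a_4a_2)^{1/2}$. The claim follows from Markov's inequality.

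By (A.4), $\operatorname{tr}P_n\Sigma=O_p(n)$ as well. Hence (A.2) and (A.3) with $k=n$ give
$$\boldsymbol r_n'\boldsymbol r_n=pa_1+O_p(n+p^{1/2}),\qquad \boldsymbol r_n'\Sigma\boldsymbol r_n=pa_2+O_p(n+p^{1/2}).$$
Substituting in (2.3) completes the proof. ∎

**Lemma A.2.** *Under (2.4), if $n<p$ and $n\to\infty$, then $\hat b/b=1+O_p(1/n)$.*

**Proof of Lemma A.2.** The $w_{ii}$ are iid with mean $pa_1$ and variance $2pa_2$. Let $\bar w$ be their average. Then $\hat a_1=\bar w/p$ has mean $a_1$ and variance $2a_2/(np)=O(n^{-2})$. Next,
$$(n-1)(n+2)p\,\hat a_2=\sum_{i\ne j}w_{ij}^2+\sum_i(w_{ii}-\bar w)^2.$$
The second sum is nonnegative with mean $2(n-1)pa_2$, so it is $O_p(np)$. The first has mean $n(n-1)pa_2$, and its terms with disjoint pairs of indices are independent. Conditioning on $\boldsymbol y_1$ and using (A.1), we find
$$E(w_{12}^4)=3E[(\boldsymbol y_1'\Sigma\boldsymbol y_1)^2]=O(p^2),\qquad \operatorname{cov}(w_{12}^2,w_{13}^2)=\operatorname{var}(\boldsymbol y_1'\Sigma\boldsymbol y_1)=2pa_4.$$
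The first sum therefore has variance $O(n^2p^2+n^3p)=O(n^2p^2)$. Thus $\hat a_i=a_i+O_p(1/n)$ for $i=1,2$, and the lemma follows. ∎

**Proof of Theorem 2.1.** Since $p^{-1/2}\le 1/n+n/p$, the three lemmas give
$$p\hat bQ=X\,(\hat b/b)\,(pbR)=X\Big[1+O_p\Big(\frac1n+\frac np\Big)\Big].$$
As $X=O_p(n)$, substituting in (2.2) yields (2.5). If $n^3/p^2\to0$, the remainder tends to zero in probability, and $Z$ converges in distribution to $N(0,1)$ by the central limit theorem for $\chi^2_n$. The convergence is uniform in $t$ because $\Phi$ is continuous. ∎

**Proof of Corollary 2.1.** Otherwise there would be $\varepsilon>0$ and pairs $(n,p)$, with $n\to\infty$ and $p\ge n^2$, for which the supremum exceeds $\varepsilon$. This contradicts (2.6). ∎

**Proof of Theorem 2.2.** Pass to a subsequence on which $n^{3/2}/p\ge\varepsilon>0$. Since $1/R\sim\chi^2_{p-n+1}$, the variable $1/(pR)$ has mean $1-(n-1)/p$ and variance at most $2/p$. For $n\ge4$, Chebyshev's inequality gives
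$$P\Big(\frac1{pR}>1-\frac n{2p}\Big)\le\frac{2/p}{(n/(4p))^2}=\frac{32p}{n^2}\le\frac{32}{\varepsilon n^{1/2}}\to0.$$
Hence, with probability tending to one, $pR\ge1+n/(2p)\ge1+\varepsilon/(2n^{1/2})$, and so
$$Z\ge\Big(\frac n2\Big)^{1/2}\Big[\hat b\,\frac Xn\Big(1+\frac{\varepsilon}{2n^{1/2}}\Big)-1\Big].$$
By Lemma A.2, $\hat b=1+O_p(1/n)$. The right side therefore converges in distribution to $N(\varepsilon/\sqrt8,1)$, and along the subsequence
$$\limsup P(Z\le t)\le\Phi(t-\varepsilon/\sqrt8)<\Phi(t).$$
If $n^3/p^2\to\infty$, this holds along the whole sequence for every $\varepsilon>0$, which gives the second assertion. ∎
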